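# Approximating undirected $k$-connected subgraphs with metric costs within $1+O(\log k/k)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-Connected Subgraph ($k$-CS) problem asks for a cheapest $k$-node-connected spanning subgraph. We study it on undirected complete graphs with *$\beta$-metric costs*, where $c(xz)\le\beta[c(xy)+c(yz)]$ for all distinct $x,y,z$. For $\beta<1$, David and Nutov obtained the ratio $1+O\big(\frac1{k(1-\beta)}\big)$. For metric costs ($\beta=1$), Kortsarz and Nutov obtained $2+\frac{k-1}{n}$.

We give a deterministic polynomial-time algorithm with ratio $1+O\big(\frac{\log k}{k}\big)$ for all $\frac12\le\beta\le1$ and all $n>k\ge2$. A variant has ratio $1+O\big(\frac1k\log\frac{2n}{k}\big)$, and also ratio $1+O\big(\frac1k\log\frac1{1-\beta}\big)$ if $\beta<1$. All hidden constants are absolute.

## 1 Introduction

### 1.1 Problems considered

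All input graphs in this paper are undirected. A simple graph is *$k$-connected* if it has more than $k$ nodes and stays connected after the deletion of any fewer than $k$ nodes.

**$k$-Connected Subgraph ($k$-CS)**

*Instance:* A complete graph on a set $V$ of $n$ nodes, rational edge costs $c\ge0$, and an integer $k$ with $2\le k<n$.

*Objective:* Find a $k$-connected spanning subgraph of minimum cost.

For $\frac12\le\beta\le1$, the costs are *$\beta$-metric* if $c(xz)\le\beta[c(xy)+c(yz)]$ for all distinct $x,y,z\in V$. The case $\beta=1$, of *metric* costs, contains all the others.

### 1.2 Previous work and our results

Cheriyan and Thurimella [7] approximated unit-cost $k$-CS by minimally augmenting a subgraph of minimum degree $k-1$. David and Nutov [9, Theorem 1] analyzed this algorithm for $\beta$-metric costs, and Nutov [17] sharpened their bound. Both bounds diverge as $\beta\to1$. For metric costs and general $k$, the best ratio we know of in the literature is $2+\frac{k-1}n$ [14]. For arbitrary costs, Belgi and Nutov [2] recently obtained ratio $23$. See Table 1.

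| Costs | Previous ratios | This paper |
|---|---|---|
| $\beta$-metric, $\beta<1$ | $\frac{\beta}{1-\beta}$ [5]; $\ 1+\frac{2\beta}{k(1-\beta)}-\frac1{2k-1}$ [9]; $\ 1+\frac{2\beta}{k(1-\beta)}-\frac1k+\frac1{kn}$ [17] | $1+O\big(\frac1k\log\min\{k,\frac{2n}k,\frac1{1-\beta}\}\big)$ |
| metric | $2+\frac{2(k-1)}n$ [13]; $\ 2+\frac{k-1}n$ [14] | $1+O\big(\frac1k\log\min\{k,\frac{2n}k\}\big)$ |

Table 1: Approximation ratios for undirected $k$-CS.

Our main result removes the dependence on $\beta$.

**Theorem 1** *Undirected $k$-CS with metric costs, and hence with $\beta$-metric costs for every $\frac12\le\beta\le1$, admits a deterministic polynomial-time algorithm with ratio $1+O\big(\frac{\log k}k\big)$. Here $k$ is part of the input, and the hidden constant is absolute.*

A simplified version of the algorithm is better when $n/k$ or $1/(1-\beta)$ is small.

**Theorem 2** *Undirected $k$-CS admits the following ratios, with absolute hidden constants:*

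- $1+O\big(\frac1k\log\frac{2n}k\big)$ *for metric costs;*
- $1+O\big(\frac1k\log\frac1{1-\beta}\big)$ *for $\beta$-metric costs with $\beta<1$.*

Our constants are large, so the earlier explicit ratios remain better for small $k$ or for $\beta$ far from $1$. We do not improve the directed bound of [9].

For comparison, the $k$-edge-connected spanning multigraph problem has approximation threshold $1+\Theta(1/k)$ unless P = NP [11]. That problem reduces to metric $k$-CS in time polynomial in $n$ and $k$: take the metric closure and replace each node by $kn$ copies at distance $0$. Theorem 1 is within a factor $\log k$ of this error term.

We use three known facts.

**Lemma 3**

(i) (Mader [16]) *Call an edge of a $k$-connected graph* critical *if its deletion destroys $k$-connectivity. Every cycle of critical edges has a node of degree $k$.*

(ii) (Tutte, Nash-Williams; see [18]) *A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees.*

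(iii) ([4]) *If the costs are $\beta$-metric with $\beta<1$, then $c(e)\le\frac\beta{1-\beta}c(e')$ for adjacent edges $e,e'$.*

### 1.3 Notation

Let $\mathsf{opt}$ be the optimal cost and let $\Delta=\mathsf{opt}/k$. Doubling an optimal solution and applying Lemma 3(ii) shows that a minimum spanning tree costs at most $2\Delta$. We write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. We set $c(vv)=0$ and denote the largest cost by $c_{\max}$.

We assume that the smallest edge cost is $1$. To justify this, suppose that some cost is $0$. If the zero-cost edges form a $k$-connected graph, return it. Otherwise add $c_0/(kn^2)$ to every cost, where $c_0\le\mathsf{opt}$ is the least positive cost. This preserves the $\beta$-triangle inequality and adds at most $\Delta$ to any solution. Then rescale.

## 2 Proof of Theorem 1

We may spend $O(\Delta\log k)$ beyond $\mathsf{opt}$. With metric costs this need not pay for even one new edge per node, but it does pay for moving a few edge ends per node over short distances.

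We first group the nodes into clusters and show that clusters may be treated as cliques (Sections 2.1 and 2.2). This leads to a relaxation in which the position of an edge end may be left undecided (Section 2.3). Sections 2.4 and 2.5 give the tools for rounding it, and Section 2.6 gives the algorithm.

### 2.1 Clusters

The clustering is of the kind used by Cheriyan and Vetta [8]. Let $U_v$ consist of $v$ and its $k$ nearest nodes, and let $\rho(v)=\frac1k\sum_{u\in U_v}c(uv)$. Feasible solutions have minimum degree at least $k$, so $\sum_v\rho(v)\le2\Delta$.

Scan the nodes by nondecreasing $\rho$. Make $v$ a *center* unless an earlier center is within distance $4\rho(v)$ of it. Let $S$ be the set of centers. Let $s(v)$ be a center nearest to $v$, and let $r(v)=c(v\,s(v))\le4\rho(v)$. For $s\in S$ define

$$P_s=\{v:s(v)=s\},\qquad K_s=P_s\cup U_s,\qquad D(s)=\max_{u\in U_s}c(su),\qquad b(s)=\sum_{u\in K_s}c(su).$$

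The *clusters* $P_s$ partition $V$. The sets $K_s$ may overlap, and each has more than $k$ nodes.

**Lemma 4**

(i) *$|S|\le 2n/k$, and each of $\sum_sb(s)$, $\sum_sD(s)$, $\sum_vr(v)$ is at most $16\Delta$.*

(ii) *$D(s)\le\frac32c(ss')$ for distinct centers $s,s'$. If $u\notin P_s$, then $D(s)$ and $D(s(u))$ are at most $3c(su)$.*

**Proof:** The ball $B_s=\{u:c(su)\le2\rho(s)\}$ has more than $k/2$ nodes. Distinct centers satisfy $c(ss')>4\max\{\rho(s),\rho(s')\}$, so their balls are disjoint. This bounds $|S|$.

Every $u\in B_s$ has $\rho(u)\ge\rho(s)/2$. Otherwise a center within $4\rho(u)+2\rho(s)<4\rho(s)$ of $s$ would have been chosen before $s$. Hence $k\rho(s)\le4\sum_{u\in B_s}\rho(u)$, and

$$\sum_sb(s)\le\sum_vr(v)+\sum_sk\rho(s)\le8\Delta+8\Delta .$$

The other two sums are at most $\sum_s b(s)$.

The set $B_s\cup B_{s'}$ has more than $k$ nodes, all within $\frac32c(ss')$ of $s$. Finally, $u\notin P_s$ implies $c(s\,s(u))\le c(su)+r(u)\le2c(su)$. $\square$

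### 2.2 Treating the clusters as cliques

Khuller and Raghavachari [13] add a clique on a set of nearby nodes and prune it to a forest by Lemma 3(i). Even that forest may be too expensive for us, so we trade most of its edges for exchanges. Related exchanges were used in [3, 6] to control degrees.

Let $H$ be $k$-connected. For disjoint $A,B\subseteq V$ let $e(A,B)$ be the number of edges between them, and let $\kappa(A,B)=|V\setminus(A\cup B)|+e(A,B)$. By Menger's theorem, $\kappa(A,B)\ge k$ if $A,B\neq\emptyset$. The standard submodular inequality

$$\kappa(A,B)+\kappa(A',B')\ge\kappa(A\cap A',B\cup B')+\kappa(A\cup A',B\cap B')\tag{1}$$

holds even if some of the sets are empty. A *separation for an edge $ab$* is a pair $(A,B)$ with $a\in A$, $b\in B$, $e(A,B)=1$ and $\kappa(A,B)=k$. An edge is critical exactly when it has a separation. The next lemma is essentially Mader's [16].

**Lemma 5** *Let $\deg(v)>k$.*

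(i) *If $v\in B$ has two neighbors in $A$, then $\kappa(A,B)>k$.*

(ii) *If $(A,B)$ and $(A',B')$ are separations for distinct edges $av$ and $a'v$, then $A\cap A'=\emptyset$ and $|A|<|B'|$.*

**Proof:** (i) If $B=\{v\}$ then $\kappa(A,B)\ge\deg(v)$. Otherwise $\kappa(A,B)\ge\kappa(A,B-v)+1$.

(ii) By (i), $\kappa(A\cup A',B\cap B')>k$, so (1) gives $\kappa(A\cap A',B\cup B')<k$. Thus $A\cap A'=\emptyset$ and $|B\cup B'|\ge n-k+1=|A|+|B|$. Since $v\in B\cap B'$, we get $|B'|>|A|$. $\square$

**Lemma 6** *Let $H$ be $k$-connected, and let $wu_1,wu_2$ be edges such that $H-\{wu_1,wu_2\}$ has minimum degree at least $k$. An* operation *either adds the edge $u_1u_2$, or replaces an edge $u_iz$ with $z\ne w$ by $u_{3-i}z$. By deleting one of $wu_1,wu_2$ and applying at most two operations, one can obtain a $k$-connected graph in which each $u_i$ has at least $k$ neighbors other than $w$.*

**Proof:** We may assume that both edges are critical. By (1), there is a separation $(A_i,B_i)$ for $u_iw$ such that $B_i\subseteq B$ for every separation $(A,B)$ for $u_iw$. Hence

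$$H-u_iw+u_iz\ \text{ is $k$-connected for every } z\in B_i-w.\tag{2}$$

If $u_2\in B_1$ or $u_1\in B_2$, we are done by (2). Lemma 5(ii) gives $A_1\cap A_2=\emptyset$, so we may assume $u_2\notin A_1\cup B_1$ and $u_1\notin A_2\cup B_2$. By symmetry, let $|A_1|\ge|A_2|$.

Lemma 5(i), applied at $w$, gives $k<\kappa(A_1+u_2,B_1)=k-1+e(\{u_2\},B_1)$. So $u_2$ has a neighbor $z\in B_1-w$, and $H_1=H-u_1w+u_1z$ is $k$-connected.

In $H_1$, the pairs $(A_1,B_1)$ and $(A_2,B_2)$ are separations for $u_1z$ and $u_2w$, and both $z$ and $u_2$ have degree greater than $k$. Suppose that $u_2z$ has a separation $(Y,Z)$ in $H_1$. Lemma 5(ii) gives $|A_1|<|Z|$ when applied at $z$, and $|Z|<|A_2|$ when applied at $u_2$. This is a contradiction, so $H_2=H_1-u_2z$ is $k$-connected. So far we have used one operation.

We now work in $H_2$, where $\deg(u_1)>k$. If $\deg(u_2)>k$, we are done. If $u_1u_2$ is not an edge, add it. In the remaining case $u_1u_2$ is an edge and $\deg(u_2)=k$. It suffices to find $y\in\Gamma(u_1)\setminus\Gamma[u_2]$ such that $H_2-u_1y+u_2y$ is $k$-connected.

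Suppose that there is none. Then each such $y$ has a separation $(Z_y,Y_y)$ for $yu_1$ with $u_2\notin Y_y$. Also $u_2\notin Z_y$, since $u_1u_2$ is an edge. As $\kappa(Z_y,Y_y+u_2)\ge k$, the node $u_2$ has a neighbor $y'\in Z_y$. Here $y'\ne y$, so $y'\notin\Gamma[u_1]$. The sets $Z_y$ are disjoint by Lemma 5(ii). Thus $y\mapsto y'$ injects $\Gamma(u_1)\setminus\Gamma[u_2]$ into $\Gamma(u_2)\setminus\Gamma[u_1]$, contradicting $\deg(u_1)>\deg(u_2)$. $\square$

**Lemma 7** *Let $H$ be a simple graph on $V$ of minimum degree at least $k$ that becomes $k$-connected when every $K_s$ is made a clique. Then a $k$-connected graph on $V$ of cost at most $c(H)+O(\Delta)$ can be found in polynomial time.*

**Proof:** Add an inclusion-minimal set of clique edges that makes $H$ $k$-connected, and call these edges *unpaid*. By Lemma 3(i) they form a forest. Root its trees, and label each unpaid edge with a center $s$ such that $K_s$ contains both its ends. We keep the graph $k$-connected, with at least $k$ paid edges at every node.

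Process the nodes $w$ bottom-up, so that a child $u$ of $w$ has no unpaid edge except $uw$. For each label $s$, let $u_1,\dots,u_m$ be the children joined to $w$ by edges with this label, in order of distance from $s$. For $j=2,\dots,m$, apply Lemma 6 to $wu_j$ and the one surviving edge among $wu_1,\dots,wu_{j-1}$. The operations move only paid edges, and an added edge is declared paid. By the triangle inequality, each operation raises the cost by at most $2c(su_j)$. Finally pay for the last survivor, at cost at most $c(sw)+c(su_m)$.

For a given $s$, each node of $K_s$ occurs at most once as a child and at most once as a parent. The total is therefore at most $6\sum_sb(s)=O(\Delta)$. $\square$

### 2.3 A relaxation

Let $M$ be the least power of $2$ with $M\ge16k$. A *scale* is a number $2^i$, $i\in\mathbb Z$, in $[1/M,c_{\max}]$. There are three kinds of *ports*:

- the nodes $v\in V$;
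- a *ball* $q_{s,\ell}$ for each $s\in S$ and each scale $\ell<D(s)$;
- a *terminal* $t_s$ for each $s\in S$.

Order the ports as follows: $v\prec q_{s,\ell}$ if $v\in P_s$ and $r(v)\le\ell$; $\ q_{s,\ell}\prec q_{s,\ell'}$ if $\ell<\ell'$; $\ q_{s,\ell}\prec t_s$; and $v\prec t_s$ if $v\in K_s$.

**Definition 2.1** *A* labeling *$\sigma$ maps the ports to $\{-1,0,1\}$ so that terminals are nonzero and $\sigma(p)\in\{0,\sigma(p')\}$ whenever $p\prec p'$. It is a* cut *if both signs occur on terminals. A* link *is a pair of ports, and it* crosses *$\sigma$ if its ends are labeled $1$ and $-1$.*

*Let $x$ be a multiset of links with weights in $[0,1]$. The* value *of $\sigma$ is the number of nodes labeled $0$ plus the weight of the links that cross $\sigma$. We call $x$* feasible *if every cut has value at least $k$. A cut of value exactly $k$ is* tight.

An edge is a link between two nodes. Every $k$-connected graph on $V$ is feasible. Indeed, since $|K_s|>k$, a cut with fewer than $k$ zero nodes has nodes of both signs, and Menger's theorem applies.

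Encode $\sigma(p)$ by the bits $\alpha_p=[\sigma(p)=1]$ and $\gamma_p=[\sigma(p)\ge0]$. The rules for labelings become implications between bits. A node $v$ contributes $\gamma_v(1-\alpha_v)$ to the value, and a link $pp'$ contributes its weight times $\alpha_p(1-\gamma_{p'})+\alpha_{p'}(1-\gamma_p)$. So the value is a directed cut function. It can be minimized in polynomial time, also when some labels are prescribed. Labelings are closed under negation and under the pointwise minimum $\wedge$ and maximum $\vee$, and each term of the value is submodular.

A feasible $x$ has the following properties.

**(P1)** If tight cuts $\sigma,\tau$ share a positive port and a negative port, then $\sigma\wedge\tau$ and $\sigma\vee\tau$ are tight cuts. Moreover, each link of positive weight crosses as many of these two as of $\sigma,\tau$. This follows from submodularity, since $\sigma$ and $\tau$ share a terminal of each sign.

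**(P2)** The links that end at a node $v$ and cross a given tight cut have total weight at most $1$. Otherwise relabeling $v$ with $0$ would lower the value.

**(P3)** Moving an end of a link upward in $\prec$ preserves feasibility. So does moving it from a terminal $t$ to a terminal $t'$, if we add a link $tt'$ of at least the same weight.

For integral solutions, ends can also be moved downward.

**Lemma 8** *Let $x$ be feasible with all weights $1$, and let $p$ be an end of a link $e$. If $e$ crosses no tight cut, this end can be moved to any port without losing feasibility. Otherwise there is a least tight cut $\sigma$ crossed by $e$ with $\sigma(p)=1$, and the end can be moved to any port labeled $1$ by $\sigma$. In this case:*

(i) *If $p$ is a ball, then some node $v\prec p$ is labeled $1$.*

(ii) *If $p=t_s$ and at least $m\geq 1$ links cross $\sigma$, then one of the $k-m+1$ nodes of $U_s$ nearest to $s$ is labeled $1$.*

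**Proof:** Values are integers, so only tight cuts crossed by $e$ can become violated. Up to negation these have $\sigma(p)=1$, and by (P1) there is a least one. It can be found by a minimum cut computation. A port that is positive in this cut is positive in all of them, so the moved link still crosses them all.

If (i) fails, relabel $p$ and the balls below it with $0$. This gives a cut of value less than $k$, a contradiction. For (ii), at most $k-m$ nodes are labeled $0$, and no node of $U_s$ is labeled $-1$. $\square$

Rounding will disturb the degrees. To measure this, we use the seminorm

$$\|\varepsilon\|=\sum_{v\in V}r(v)|\varepsilon_v|+\sum_{s\in S}D(s)\Big|\sum_{v\in P_s}\varepsilon_v\Big|,\qquad\varepsilon\in\mathbb R^V .$$

The *defect* of a weighted edge set $x$ is

$$\mathrm{def}(x)=\min\{\|\varepsilon\|:\deg_x(v)\ge k+\varepsilon_v\text{ for all }v\}.$$

It can be computed by linear programming. Raising degrees does not raise the defect. Changing the degree vector by $\varepsilon$ raises it by at most $\|\varepsilon\|$.

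**Lemma 9** *Given a feasible simple graph $H$ on $V$, one can find in polynomial time a $k$-connected graph on $V$ of cost at most $c(H)+\mathrm{def}(H)+O(\Delta)$.*

**Proof:** Let $\mu(v)$ be the number of centers $s'\ne s(v)$ with $v\in K_{s'}$. We claim that if $u,v\in P_s$ and $\deg(u)>\deg(v)+\mu(v)$, then some edge $uy$ with $y\notin\Gamma[v]$ can be replaced by $vy$ without losing feasibility.

Suppose not. Then each $y\in\Gamma(u)\setminus\Gamma[v]$ has a tight cut $\sigma_y$ that labels $u,v,y$ with $1,0,-1$. Since no link ends at a ball, we may give each ball the label of its terminal. Relabeling $v$ with $1$ cannot produce a cut of smaller value. So $\sigma_y$ is negative on a terminal $t_{s'}$ with $v\in K_{s'}$ and $s'\ne s$, or on a neighbor of $v$. By (P2) at $u$, such a neighbor is not in $\Gamma[u]$.

No port is negative in two of the cuts $\sigma_y$. Otherwise their minimum would be tight by (P1) and crossed by two edges at $u$, contrary to (P2). Hence $|\Gamma(u)\setminus\Gamma[v]|\le|\Gamma(v)\setminus\Gamma[u]|+\mu(v)$. This contradicts the assumption on the degrees and proves the claim.

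Let $\varepsilon$ attain the defect. In each cluster $P_s$, use the claim to transfer edge ends from nodes $u$ with $\varepsilon_u>0$ to nodes $v$ with $\deg(v)<k-\mu(v)$. Take at most $\lceil\varepsilon_u\rceil$ ends from $u$, so that $\deg(u)>k$ before each transfer. A transfer costs at most $r(u)+r(v)$. When no transfer remains, the total shortfall in $P_s$ below the targets $k-\mu(v)$ is at most $|\sum_{v\in P_s}\varepsilon_v|$.

A node $v\in P_s$ of degree less than $k$ can be joined to a non-neighbor in $U_s-v$ at cost at most $r(v)+D(s)$. Each $v$ needs at most $\max\{0,-\varepsilon_v\}$ transfers and additions to reach its target. So all targets are met at cost at most $\|\varepsilon\|+\sum_ur(u)$.

At most $\mu(v)$ further additions bring $v$ to degree $k$. Charge one to each center $s'$ counted by $\mu(v)$. By Lemma 4(ii), $r(v)+D(s)\le4c(s'v)$, so these additions cost at most $4\sum_{s'}b(s')$ in total.

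The graph is now feasible and has minimum degree at least $k$. Make every $K_s$ a clique, and suppose that $V$ splits into $A,X,B$ with $A,B\ne\emptyset$, $|X|<k$ and no edge between $A$ and $B$. Each $K_s$ meets exactly one of $A,B$. So labeling $A,X,B$ with $1,0,-1$ extends to a cut of value $|X|<k$, a contradiction. Thus Lemma 7 applies. $\square$

### 2.4 Two rounding lemmas

The first lemma is an additive rounding result of the type proved for edge-connectivity in [11, 15]. We need a version in which the rest of the solution stays fixed and may be fractional. As in the contraction step of [11] and the pivots of [2], keeping a tight set nearly tight takes care of the sets that cross it. The counting argument follows Jain [12].

**Lemma 10** *Let $x$ be feasible, and let $F$ be a set of its links, each joining two distinct terminals and each having a price. The weights on $F$ can be rounded to $\{0,1\}$ in polynomial time so that the total price does not increase, the weight of $F$ at each terminal drops by at most $4$, and every cut has value at least $k-12$.*

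**Proof:** Identify the terminals with $S$; we may assume $|S|\ge2$. For $Y\subseteq S$, let $d(Y)$ be the least value of a labeling whose set of positive terminals is $Y$. This function is symmetric and submodular. It equals $x(\delta(Y))$ plus a term independent of the weights on $F$, where $\delta(Y)$ is the set of links of $F$ leaving $Y$.

Two sets $Y,Z$ *cross* if $Y\cap Z$, $Y\setminus Z$, $Z\setminus Y$ and $S\setminus(Y\cup Z)$ are all nonempty. We maintain a cross-free family $\mathcal L$ closed under complements, starting with the singletons and their complements. When $Y$ enters $\mathcal L$ with $x(\delta(Y))=a$, it receives the *box constraint* $\lfloor a\rfloor\le x(\delta(Y))\le\lceil a\rceil$. A nonempty proper subset of $S$ is *free* if it is not in $\mathcal L$ and crosses no member of $\mathcal L$.

In each iteration, fix the integral weights on $F$. Over the other weights on $F$, in $[0,1]$, find a vertex of least price subject to the remaining box constraints and to $d(Y)\ge k$ for all free $Y$. Stop if it is integral. Otherwise, if a free set has $d(Y)=k$, add it and its complement to $\mathcal L$. If there is no such set, discard a box constraint whose $\delta(Y)$ has at most three fractional links. The set $Y$ stays in $\mathcal L$.

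Such a constraint exists. Suppose not, and let $m$ links of $F$ be fractional. They are determined by $m$ linearly independent tight box constraints. After complementing, the corresponding sets form a laminar family. Give each end of a fractional link to the smallest of these sets that contains it. A minimal set gets at least four ends. A set $Y$ with a single child $Y'$ gets at least two: $\delta(Y)$ and $\delta(Y')$ differ on the fractional links and both have integer weight, so they differ in at least two such links. There are fewer sets with several children than minimal sets. So more than $2m$ ends are given out, a contradiction.

Since $|\mathcal L|=O(|S|)$, there are polynomially many iterations. Each solution is feasible for the next program, so the price never increases. To separate the constraints of free sets, represent $\mathcal L$ by a tree with leaf set $S$. The free sets are the unions of branches at an inner node that leave at least two branches on each side. Enumerate the node and two branches for each side, and minimize the submodular function $d$ over the choices for the other branches.

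For $Y\in\mathcal L$, the final value of $x(\delta(Y))$ is within $4$ of its value on entry. This proves the statement about terminals. It also shows that at the end $d(Y)\ge k-4$ for every nonempty proper $Y$ that crosses no member of $\mathcal L$. Moreover, $d(Y)\le k+4$ for $Y\in\mathcal L$ with $2\le|Y|\le|S|-2$.

Now let $X$ cross some $Y\in\mathcal L$. Choose inclusion-minimal members $W\subseteq Y$ and $W'\subseteq S\setminus Y$ of $\mathcal L$ that meet both $X$ and $S\setminus X$. Up to complementation, each member of $\mathcal L$ is contained in $W$ or disjoint from it. So by minimality, $W\cap X$ and $W\setminus X$ cross no member of $\mathcal L$. The same holds for $W'$. Symmetry and submodularity give

$$\begin{aligned}
d(X)+d(W)&\ge d(W\cap X)+d(X\cup W),\\
d(X)+d(W)&\ge d(W\setminus X)+d(X\setminus W),\\
d(X\cup W)+d(W')&\ge d(W'\setminus X)+d((X\cup W)\setminus W'),\\
d(X\setminus W)+d(W')&\ge d(W'\cap X)+d((X\setminus W)\cup W'),\\
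d((X\cup W)\setminus W')+d((X\setminus W)\cup W')&\ge d(W)+d(W').
\end{aligned}$$

Adding these,

$$2d(X)\ge d(W\cap X)+d(W\setminus X)+d(W'\cap X)+d(W'\setminus X)-d(W)-d(W')\ge2k-24.\qquad\square$$

The second lemma loses no connectivity. It uses uncrossing as for element-connectivity [10].

**Lemma 11** *Let $x$ be feasible. Suppose that its fractional links have prices and end at $n_0$ distinct ports. Their weights can be changed within $[0,1]$, in polynomial time, so that $x$ stays feasible, the total price does not increase, the total weight of the ends at each port is unchanged, and at most $6n_0$ links remain fractional.*

**Proof:** Take a vertex of least price of the polytope defined by feasibility and the $n_0$ equations. Let it have $m$ fractional links. For a tight cut $\sigma$, let $\chi(\sigma)\in\{0,1\}^m$ indicate the fractional links that cross it. These vectors have rank at least $m-n_0$. It suffices to show that their rank is at most $2n_0+m/2$.

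Since $\chi(-\sigma)=\chi(\sigma)$, we consider only tight cuts that are negative on one fixed terminal. Call $\sigma,\tau$ *compatible* if $\sigma\le\tau$, or $\tau\le\sigma$, or $\sigma+\tau\le0$. Let $\langle\sigma\rangle$ be the sum of all labels of $\sigma$. By (P1), an incompatible pair can be replaced by two tight cuts with the same sum of vectors:

- If $\sigma,\tau$ share a positive terminal, use $\sigma\wedge\tau$ and $\sigma\vee\tau$. This keeps $\langle\sigma\rangle+\langle\tau\rangle$ and strictly raises $\langle\sigma\rangle^2+\langle\tau\rangle^2$.
- Otherwise apply (P1) to $\sigma$ and $-\tau$, and use $\sigma\wedge(-\tau)$ and $\tau\wedge(-\sigma)$. This strictly lowers $\langle\sigma\rangle+\langle\tau\rangle$.

Write a point in the convex hull of the vectors as a convex combination $\sum y_\sigma\chi(\sigma)$ that minimizes $\sum y_\sigma\langle\sigma\rangle$ and, subject to this, maximizes $\sum y_\sigma\langle\sigma\rangle^2$. Its support is pairwise compatible. So the hull is a finite union of hulls of compatible families, and one of these families spans all the vectors. Choose a basis $\mathcal B$ from that family.

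For $\sigma\in\mathcal B$, let $A(\sigma)\ne\emptyset$ be the set of positive ports among the $n_0$ given ones. These sets form a laminar family, so at most $2n_0$ of them are distinct. Cuts with the same set form a chain. If $\sigma<\sigma'$ are consecutive in this chain, then $\chi(\sigma')\le\chi(\sigma)$. The two vectors are distinct, and by tightness the links on which they differ have integer total weight. So the labels of at least two fractional links change from $(1,-1)$ to $(1,0)$. Charge the pair $\sigma,\sigma'$ to these links.

A link $pp'$ is charged at most once with $p$ positive, because the cuts of $\mathcal B$ in which $p$ is positive form a chain. It cannot also be charged with $p'$ positive, because cuts that label it $(1,0)$ and $(0,1)$ are incompatible. Hence $|\mathcal B|\le2n_0+m/2$. $\square$

### 2.5 Nets

For each scale $\ell$, fix a maximal set $N_\ell\subseteq S$ with pairwise distances at least $\ell$. The next lemma removes a cheap exceptional set so that the remaining net points are spread, over a range of radii, as thinly as points on a line. The idea of separating dense regions from sparse ones is from [1]; here no bound on the dimension is assumed.

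**Lemma 12** *For any power of two $J\ge2$ one can compute sets $Q_\ell\subseteq N_\ell$ with $\sum_\ell\ell|Q_\ell|=O(\Delta\log J)$ and the following property. For every $v\in V$ and every power of two $R\in[\ell,J\ell]$, fewer than $24R/\ell$ points of $N_\ell\setminus Q_\ell$ are within distance $R$ of $v$.*

**Proof:** Start with $Q_\ell=\emptyset$. While some $v_i,R_i$ violate the property, move the offending points into $Q_\ell$ as the $i$-th *group*. Then $\sum_i24R_i\le\ell|Q_\ell|$.

Let $\Lambda=128J$ and $Y_\ell=Q_\ell\cup Q_{\Lambda\ell}\cup Q_{\Lambda^2\ell}\cup\cdots$. Let $\mathrm{st}(Y)\le2\Delta$ be the least cost of a tree containing $Y$. We claim that

$$\mathrm{st}(Y_{\Lambda\ell})\le\mathrm{st}(Y_\ell)-\tfrac16\ell|Q_\ell|+4J\ell\,|Y_{\Lambda\ell}|.\tag{3}$$

Take an optimal tree for $Y_\ell$. Subdividing its edges if needed, choose in it for each $q\in Q_\ell$ a path of length $\ell/3$ starting at $q$. These paths exist and are disjoint, since a nonempty $Q_\ell$ has at least $24$ points, pairwise at distance at least $\ell$. Contract all paths of group $i$ into one node $a_i$. The total length drops by $\ell|Q_\ell|/3$.

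In the contracted graph, take a minimal tree containing the images of $Y_{\Lambda\ell}$. It has at most $|Y_{\Lambda\ell}|$ leaves, so $\sum_i\max\{0,\deg(a_i)-2\}\le|Y_{\Lambda\ell}|$. Replace $a_i$ by $v_i$, and join $v_i$ to the nodes of $Y_{\Lambda\ell}$ that were contracted into $a_i$. Each edge end at $a_i$ and each such join adds at most $R_i+\ell/3\le2R_i$. Since $R_i\le J\ell$, the total addition is at most $\sum_i4R_i+4J\ell|Y_{\Lambda\ell}|$. This proves (3).

Split the scales into at most $\log_2\Lambda$ geometric progressions of ratio $\Lambda$. Summing (3) over one progression gives

$$\frac16\sum_\ell\ell|Q_\ell|\le2\Delta+\frac{4J}{\Lambda-1}\sum_\ell\ell|Q_\ell|\le2\Delta+\frac1{16}\sum_\ell\ell|Q_\ell| .$$

So each progression contributes $O(\Delta)$. $\square$

### 2.6 The algorithm

Let $Q_\ell$ be given by Lemma 12 with $J=64$. Let $h(v)=\max\{r(v),D(s(v))\}$. Let $\nu_\ell(v)$ be a point of $N_\ell$ within distance $\ell$ of $s(v)$. The *class* of an edge $e$ is the scale $L_e$ with $L_e\le c(e)<2L_e$.

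An edge of class $L$ is *plain* if each of its ends $v$ satisfies $h(v)\le L/16$ and $\nu_{L/16}(v)\notin Q_{L/16}$. The *direction* of a plain edge $uv$ at $u$ is the pair $(L,\nu_{L/16}(v))$. The point $\nu_{L/16}(v)$ is within $3L$ of $s(u)$. So Lemma 12, with $R=4L$, gives:

$$\text{in each class, only $O(1)$ directions occur at the nodes of one cluster.}\tag{4}$$

Plain edges will be rounded by Lemma 10, and the other edges by Lemma 11.

The algorithm maintains a solution $x$ with two parts. Each edge $uv$ has a weight $x_{uv}\in[0,1]$ and is represented by one link, initially $uv$ itself. There are also *auxiliary* links $t_st_{s'}$, of *length* $c(ss')$; those with $s=s'$ are omitted. The quantities $c(x)$ and $\mathrm{def}(x)$ always refer to the weighted edges with their original ends. Let $\mathrm{len}(x)$ be the weighted length of the auxiliary links, and let

$$\mathrm{off}(x)=\sum_{uv\text{ plain}}x_{uv}\,(r(u)+r(v)).$$

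**Step 1: Solve the relaxation.** Compute feasible edge weights of least cost subject to $\deg_x(v)\ge k$ for all $v$. Then $c(x)\le\mathsf{opt}$ and $\mathrm{def}(x)=0$.

**Step 2: Remove heavy directions.** Repeat the following while the plain edges at some node $u$ with some direction $(L,s')$ have total weight $W\ge70$. Add an auxiliary link $t_{s(u)}t_{s'}$ of weight $1$. For each of these edges $uv$, add an auxiliary link $t_{s'}t_{s(v)}$ of weight $x_{uv}$, and then set $x_{uv}=0$.

This preserves feasibility. Consider a cut $\sigma$.

- If $\sigma(u)=0$, no removed edge crosses $\sigma$.
- If $\sigma(u)=\sigma(t_{s'})$, each removed edge that crosses $\sigma$ is replaced by a link that crosses it.
- Otherwise $t_{s(u)}t_{s'}$ crosses $\sigma$. The new value of $\sigma$ is then at least the old value of the cut obtained by relabeling $u$ with $0$.

Each repetition lowers $c(x)$ by at least $WL$. It raises $\mathrm{len}(x)$ by at most $3L+WL/16$ and $\mathrm{def}(x)$ by at most $WL/4$. As $W\ge70$, we keep

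$$c(x)+\mathrm{def}(x)+7\,\mathrm{len}(x)\le\mathsf{opt}.$$

After this step $\mathrm{off}(x)=O(\Delta\log k)$. Indeed, the plain edges at $u$ of class at most $Mr(u)$ lie in $O(\log k)$ classes, so by (4) they have total weight $O(\log k)$. Every other plain edge $e$ at $u$ has $r(u)\le c(e)/M$.

**Step 3: Relax the ends.** Represent each plain edge $uv$ by $t_{s(u)}t_{s(v)}$. These terminals are distinct, since $r(u)+r(v)<c(uv)$. For the other edges define

$$\pi_\ell(v)=\begin{cases}v&\text{if }\ell<r(v),\\ q_{s(v),\ell}&\text{if }r(v)\le\ell<D(s(v)),\\ t_{\nu_\ell(v)}&\text{if }\ell\ge h(v).\end{cases}$$

To *raise* $uv$ to scale $\ell$ means to represent it by $\pi_\ell(u)\pi_\ell(v)$. Scales of edges will only increase. So by (P3), raising preserves feasibility if we add at most two auxiliary links, each of length at most $2\ell$ and of weight at least $x_{uv}$.

Raise each non-plain edge $e$ to scale $L_e/M$, using auxiliary links of weight $x_e$. This adds $O(c(x)/M)=O(\Delta)$ to $\mathrm{len}(x)$.

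**Step 4: Round the plain edges and the auxiliary links.** Apply Lemma 10 to these links. The price of a plain edge $uv$ is $c(uv)+7(r(u)+r(v))$, and the price of an auxiliary link is $7$ times its length. Let $z$ be the result.

To bound the defect, collect the ends of the plain edges at the centers of their clusters. This changes the degree vector by norm at most $\mathrm{off}(x)$ before rounding, and at most $\mathrm{off}(z)$ after it. Rounding lowers the collected degree of $s$ by at most $4$ plus the weight of the auxiliary links of $z$ at $t_s$. So by Lemma 4,

$$\mathrm{def}(z)\le\mathrm{def}(x)+\mathrm{off}(x)+\mathrm{off}(z)+3\,\mathrm{len}(z)+O(\Delta).$$

Adding the price inequality gives

$$c(z)+\mathrm{def}(z)+4\,\mathrm{len}(z)+6\,\mathrm{off}(z)\le c(x)+\mathrm{def}(x)+7\,\mathrm{len}(x)+8\,\mathrm{off}(x)+O(\Delta).$$

Restore feasibility by adding, as auxiliary links, $12$ copies of a minimum spanning tree on $S$. Each copy has length at most $4\Delta$. Calling the result $x$ again, we have

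$$\Psi(x):=c(x)+\mathrm{def}(x)+4\,\mathrm{len}(x)+4\,\mathrm{off}(x)\le\mathsf{opt}+O(\Delta\log k).\tag{5}$$

**Step 5: Round the other edges.** Only non-plain edges are now fractional. Go through the scales $\ell$ in increasing order. At the start of round $\ell$, each fractional edge $e$ has $L_e\ge\ell$ and is at scale $\max\{\ell,L_e/M\}$.

Apply Lemma 11 with prices $c(e)$, and let $m_\ell$ be the number of edges that stay fractional. For each of them that is at scale $\ell$, set its weight to $1$ if $L_e=\ell$. Otherwise raise it to scale $2\ell$, using auxiliary links of weight $1$. After the last round, $x$ is integral and feasible.

**Lemma 13** $\sum_\ell\ell m_\ell=O(\Delta\log k)$.

**Proof:** Let $n_\ell$ be the number of distinct ports $\pi_\ell(v)$, where $v$ ranges over the ends of non-plain edges $e$ with $\ell\le L_e\le M\ell$. By Lemma 11, $m_\ell\le6\sum_{\ell'\ge\ell}n_{\ell'}$. Hence $\sum_\ell\ell m_\ell\le12\sum_\ell\ell n_\ell$. Nodes and balls contribute at most $2\sum_vr(v)+2\sum_sD(s)=O(\Delta)$ to $\sum_\ell\ell n_\ell$.

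To count terminals, define for each class $L$

$$X_L=\{v\in V:r(v)>L/16\}\cup\{s\in S:D(s)>L/16\}\cup Q_{L/16}.$$

By Lemmas 4 and 12, $\sum_LL|X_L|=O(\Delta)$. A non-plain edge of class $L$ has an end within $L/8$ of $X_L$. If $v$ is either end of this edge, $\ell\le L$, and $\pi_\ell(v)$ is a terminal, then $\nu_\ell(v)$ is within $2\ell$ of $v$. It is therefore within $8L$ of $X_L$.

Let $Q^*_\ell$ be given by Lemma 12 with $J=8M$. The number of terminals counted by $n_\ell$ is at most

$$|Q^*_\ell|+\sum_{\ell\le L\le M\ell}|X_L|\cdot\frac{192L}{\ell}.$$

Multiply by $\ell$ and sum over $\ell$. Each $L$ occurs for $O(\log k)$ scales, so the total is $O(\Delta\log k)$. $\square$

By Lemma 13, Step 5 adds $O(\Delta\log k)$ to $c(x)$ and to $\mathrm{len}(x)$. Let $\theta(x)$ be the sum, over the non-plain edges, of weight times current scale. Both before and after Step 5,

$$\theta(x)\le c(x)/M+2\sum_\ell\ell m_\ell=O(\Delta\log k).\tag{6}$$

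To bound the defect, form a modified degree vector $y$. An end of a non-plain edge is counted at $v$ if its port is the node $v$, at $s$ if its port is a ball $q_{s,\ell}$, and nowhere if its port is a terminal. Plain edges are counted at their original ends. Then $\|y-\deg_x\|\le4\theta(x)$.

Lemma 11 does not change $y$, and rounding up does not decrease it. Raising an edge from scale $\ell$ to $2\ell$ changes it by norm $O(\ell)$. So Step 5 adds $O(\Delta\log k)$ to the defect as well, and (5) still holds.

**Step 6: Place the ends at nodes.** Delete the links of weight $0$. Use Lemma 8 to move all ends to nodes, one at a time. If an edge end that was originally $v$ is moved from a ball or a terminal to a node $v'$, call $r(v)+c(s(v)\,v')$ its *shift*. An end that is still at $v$ has shift $0$.

Treat the plain edges first, handling the two ends of an edge consecutively. Consider the end $u$ of a plain edge $e=uv$ of class $L$, and let $s=s(u)$. Let $\mathcal G$ consist of $e$ and the untreated plain edges $u'v'$ with $u'\in P_s$ whose direction at $u'$ equals that of $e$ at $u$. If $e$ crosses no tight cut, place the end at $s$. Otherwise let $\sigma$ be the cut of Lemma 8.

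- If all of $\mathcal G$ crosses $\sigma$, place the end at one of the $k-|\mathcal G|+1$ nodes of $U_s$ nearest to $s$, by Lemma 8(ii).
- Otherwise some other $u'v'\in\mathcal G$ has $\sigma(t_{s(v')})=1$. Move the end to $t_{s(v')}$. If the other end of $e$ was already placed, return it to $t_{s(v)}$ by (P3). Keep the resulting link as an auxiliary link, and discard the edge $e$.

In the second case the new link has length at most $L/8$, the defect rises by at most $L/4$, and $c(x)$ drops by at least $L$. So $\Psi$ does not increase.

For a fixed center $s$ and a fixed direction, $|\mathcal G|$ takes each value at most once. So the distances from $s$ to the chosen nodes sum to at most $b(s)$. By (4), there are $O(\log k)$ directions at $P_s$ of class at most $MD(s)$. For an edge $e$ of larger class, the distance is at most $D(s)\le c(e)/M$. Hence the shifts of the remaining plain edges sum to at most $\mathrm{off}(x)+O(\Delta\log k)$.

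Next consider an end $v$ of a non-plain edge at scale $\ell$. From a ball, move it to a node below that ball. From a terminal $t_{s'}$, move it to a node of $U_{s'}$. In the latter case $D(s')\le\frac32\ell$: this follows from $h(v)\le\ell$ if $s'=s(v)$, and from Lemma 4(ii) otherwise. Each shift is thus at most $4\ell$, and by (6) these shifts sum to $O(\Delta\log k)$.

Finally, place the ends of each auxiliary link $t_st_{s'}$ in $U_s$ and $U_{s'}$. By Lemma 4(ii), the resulting pair costs at most $4c(ss')$.

**Step 7: Build the graph.** All links are now pairs of nodes. Loops cross no cut, and by (P2) parallel links cross no tight cut. Deleting duplicates one at a time shows that every simple graph containing all the non-loop pairs is feasible.

Let $H$ initially consist of the edges of weight $1$, with their original ends. Let $\varphi(e)$ be the pair that now represents $e$. While there is an unmoved edge $e$ such that $\varphi(e)$ is neither a loop nor in $H$, replace $e$ by $\varphi(e)$ and call it moved. Then add the missing non-loop auxiliary pairs. The graph $H$ is simple and contains all the non-loop pairs, so it is feasible.

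Moving an end from $v$ to $v'$ raises the cost by at most its shift. If $v'$ is in the cluster of $v$, the defect rises by at most $r(v)+r(v')$, which is the shift. Otherwise it rises by at most $r(v)+D(s(v))$, which is at most three times the shift by Lemma 4(ii). Consequently,

$$c(H)+\mathrm{def}(H)\le\Psi(x)+O(\Delta\log k)\le\mathsf{opt}+O(\Delta\log k).$$

Lemma 9 now gives a $k$-connected spanning subgraph of cost at most $\big(1+O(\frac{\log k}k)\big)\mathsf{opt}$.

The numbers of scales, ports and links are polynomial in the input size. Each linear program has a polynomial-time separation oracle, so the ellipsoid method finds an optimal vertex [18]. The constraint matrices in the rounding steps have entries in $\{0,1,2\}$, so each program adds only polynomially many bits to the common denominator of the weights. Thus the algorithm runs in polynomial time, and Theorem 1 follows.

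## 3 Proof of Theorem 2

Run the algorithm of Section 2.6 with no edge declared plain. Then Step 2 and the first part of Step 6 are void, and $\mathrm{off}(x)=0$. The same analysis bounds the cost by $\mathsf{opt}+O(\Delta+\sum_\ell\ell m_\ell)$.

As in Lemma 13, nodes and balls contribute $O(\Delta)$ to this sum. A port $\pi_\ell(v)$ is a terminal only if $\ell\ge h(v)\ge1$, and there are at most $|N_\ell|$ such terminals. So the cost is at most

$$\mathsf{opt}+O\Big(\Delta+\sum_{1\le\ell\le c_{\max}}\ell|N_\ell|\Big).$$

Each term $\ell|N_\ell|$ is at most $4\Delta$. For $|N_\ell|\ge2$, this follows by shortcutting a doubled minimum spanning tree to a tour of $N_\ell$. For $|N_\ell|=1$, it follows from $c_{\max}\le2\Delta$.

The scales below $c_{\max}/|S|$ contribute at most $2c_{\max}\le4\Delta$ in total. There are at most $1+\log_2|S|\le1+\log_2(2n/k)$ other scales. This gives the first ratio.

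If $\beta<1$, two applications of Lemma 3(iii) give $c_{\max}\le\big(\frac\beta{1-\beta}\big)^2$. The sum then has $O\big(\log\frac1{1-\beta}\big)$ terms. This gives the second ratio and proves Theorem 2.
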